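# Secret-Key Capacity with Noncausal Transmitter State Information, up to a Gap Set by the Eavesdropper's Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the single-letter secret-key rate $R^-$ of Khisti, Diggavi and Wornell can be improved. The setting is a memoryless wiretap channel with input $X$, eavesdropper output $Z$, an i.i.d. state $S$ known noncausally to the sender, and no public discussion. For every such channel with finite alphabets we show that the capacity satisfies
$$C\le R^-+C_e\big(5+\ln(\bar C_e/C_e)\big),$$
where $C_e=\max I(X;Z|S)$ and $\bar C_e=\max I(X,S;Z)$. The gap does not depend on the legitimate receiver's channel, and for a fixed input alphabet it is $O(\log\log|\mathcal S|)$. We give examples whose gap approaches $C_e$, so the bound is tight up to the factor in parentheses. For a power-limited input and a Gaussian-noise eavesdropper, under two mild conditions on the main channel, we determine the worst-case gap to within one bit. For the degraded dirty paper channel with Gaussian noise, $R^-$ is within half a bit of capacity for every interference law of finite variance and at every power. This was previously known for Gaussian interference above a power threshold.

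## I. Introduction

Terminals that observe correlated randomness can often turn it into a key that is hidden from an eavesdropper. The theory of such key agreement began with Maurer [1] and Ahlswede and Csiszár [2]. In a channel governed by a random state, such as the Gel'fand–Pinsker channel [3] or Costa's dirty paper channel [4], the state is itself a source of this randomness. The key rate can then be far larger than the rate of any message that the channel can carry.

Khisti, Diggavi and Wornell [5] studied this problem when the sender knows the state noncausally and there is no public channel. They gave an achievable rate $R^-$ and an upper bound $R^+$. For Gaussian interference and signal-to-noise ratio at least one, their bounds differ by at most half a bit. El-Halabi et al. [6] showed that the bounds meet when the legitimate receiver's output is deterministic, and obtained the Gaussian half-bit gap above a somewhat lower power threshold. Layered schemes were developed in [7], [8] and by Bunin et al. [9], whose rate includes the earlier ones. These schemes are known to be optimal for particular classes of channels.

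In this paper we bound what *any* scheme can gain over $R^-$, with no degradedness assumption and no restriction on how the input and the state interact. For finite alphabets, the worst-case gain is the capacity of the link from the input to the eavesdropper, up to a logarithmic factor. We do not know whether that factor is needed. A separate argument removes it, at a cost of one bit, when the eavesdropper's noise is Gaussian. That argument also extends the half-bit theorem to all powers and all interference laws of finite variance.

Our main tool is an approximate form of the inequalities of Han and Shearer [10], [11]. Comparing the eavesdropper with a fictitious one follows Gohari and Anantharam [12]. Our Gaussian comparison lemma is close in spirit to results of Zamir and Erez [13] and Polyanskiy and Wu [14]. That Costa's auxiliary variable works for non-Gaussian interference is due to Cohen and Lapidoth [15].

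## II. Problem Statement

### A. Channel Model

The channel $p(y,z|x,s)$ is memoryless. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$. The state sequence $S^n$ is i.i.d. and is given to the sender before transmission. Alphabets are finite unless stated otherwise, and logarithms are natural.

Two parameters of the eavesdropper's channel will appear:
$$C_e=\max_{p(x|s)}I(X;Z|S),\qquad \bar C_e=\max_{p(x|s)}I(X,S;Z).$$
They satisfy $C_e\le\ln|\mathcal X|$ and $C_e\le\bar C_e\le C_e+H(S)$.

### B. Secret-Key Capacity

The sender draws a key $K$ and an input $X^n$ from a conditional law given $S^n$. The receiver computes $\hat K$ from $Y^n$. As usual, the key alphabet satisfies $\ln|\mathcal K|=O(n)$. A rate $R$ is achievable if
$$\Pr(K\ne\hat K)\to0,\qquad \liminf \tfrac1nH(K)\ge R,\qquad \tfrac1nI(K;Z^n)\to0 .$$
The capacity $C$ is the supremum of achievable rates. By Fano's inequality, any such sequence of codes satisfies, for some $\varepsilon_n\to0$,
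$$I(K;Y^n)-I(K;Z^n)\ge n(R-\varepsilon_n),\qquad I(K;Y^n)-I(K;S^n)\ge-n\varepsilon_n. \tag{1}$$

For an auxiliary variable $U$ and any observation $O$, write
$$\Phi_O(U)=I(U;Y)-I(U;O).$$
Theorem 1 of [5] states that $C\ge R^-$, where
$$R^-=\sup\{\Phi_Z(U):\ \Phi_S(U)\ge0\}. \tag{2}$$
The supremum is over $p(u,x|s)$, with $U\to(X,S)\to(Y,Z)$. The upper bound $R^+$ of [5] is $\max_{p(x|s)}I(X,S;Y|Z)$, minimized over channels with the given marginals.

### C. Extended Model

As in [5], side information at either receiver can be made part of that receiver's output. Our results for finite alphabets therefore cover two-sided state information.

We also consider a *Gaussian eavesdropper*. The input is real with $\frac1n\sum_iE X_i^2\le P$, where $P>0$, and
$$Z=\big(X+f(S)+N_e,\ S_e\big),\qquad N_e\sim\mathcal N(0,\sigma^2). \tag{3}$$
Here $f$ is any measurable function, $S_e$ is side information drawn from some $p(s_e|s)$, and $N_e$ is independent noise. Thus $C_e=\frac12\ln(1+P/\sigma^2)$. The remaining alphabets are standard Borel. In (2) we admit only pairs $(U,X)$ with $EX^2\le P$ and $I(U;Y)<\infty$.

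The main channel is arbitrary, subject to two conditions:

- **(A1)** $I(X;Y|S)<\infty$ whenever $EX^2\le P$.
- **(A2)** Some admissible pair $(U_0,X_0)$ has $\Phi_S(U_0)>0$, that is, a positive Gel'fand–Pinsker rate.

The rate $R^-$ remains achievable in this model, as shown in Section V-E.

## III. Main Results

### A. Capacity Bounds

**Theorem 1.** *For every channel with finite alphabets,*
$$C\le R^-+\Gamma,\qquad \Gamma=C_e\Big(5+\ln\frac{\bar C_e}{C_e}\Big), \tag{4}$$
*where $\Gamma=0$ if $C_e=0$.*

The difficulty is that the two inequalities in (1) lead to two different auxiliary variables, while (2) needs a single one. We merge them by introducing an observer who sees $Z_i$ at a random fraction $\theta$ of the times and $S_i$ at the others. If $Z$ is a degraded version of $S$, Han's inequality relates this observer to the two original ones. In general $Z_i$ also carries information about other states, through $X_i$. We show that the resulting error is at most $\theta\Gamma$ per symbol, however small $\theta$ is.

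Ignoring the eavesdropper in the converse gives only $C\le R^-+\bar C_e$, and $\bar C_e$ can be as large as $H(S)$ even for a binary input. The difference $R^+-R^-$ can be just as large. For example, let $Y$ be $S$ erased with probability $\delta>0$ and let $Z$ be constant. Then $R^-=0$ and $R^+=(1-\delta)H(S)$. Theorem 1 makes the dependence on $H(S)$ logarithmic.

**Corollary 1.** *For finite alphabets with $|\mathcal X|\ge2$,*
$$C-R^-\le\ln|\mathcal X|\cdot\Big(5+\ln\Big(1+\frac{H(S)}{\ln|\mathcal X|}\Big)\Big).$$
*For a binary input the gap is at most $5+\ln(1+\log_2|\mathcal S|)$ bits.*

This follows because $a\mapsto a\big(5+\ln(1+H(S)/a)\big)$ is increasing. The capacity itself can be of order $\log|\mathcal S|$. In that regime, where the key comes mostly from the state, $R^-/C\to1$ as $|\mathcal S|$ grows with $|\mathcal X|$ fixed.

The next result shows that the factor $C_e$ in (4) is necessary.

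**Theorem 2.** *For every $c>0$ and $\epsilon>0$ there is a channel with finite alphabets such that*
$$C_e=c,\qquad \bar C_e\le2c,\qquad C-R^-\ge c-\epsilon .$$

Hence, among channels with $C_e=c$ and $\bar C_e\le2c$, the supremum of $C-R^-$ lies between $c$ and $6c$. It is well known that a public inner layer can help in key agreement [2], [7], [9]. The example shows that it can be worth the whole capacity of the eavesdropper's link.

### B. Gaussian Eavesdropper

**Theorem 3.** *For the model (3), under (A1) and (A2),*
$$C\le R^-+\operatorname{arcsinh}\frac{\sqrt P}{\sigma}\le R^-+C_e+\ln2. \tag{5}$$
*For every $P,\sigma,\epsilon>0$, some channel in this class has $C-R^-\ge C_e-\epsilon$.*

The worst-case gap is thus within one bit of $C_e$. It tends to zero with the eavesdropper's signal-to-noise ratio, uniformly over the state law, the side information and the main channel.

### C. Secret Keys from Dirty Paper with Arbitrary Interference

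Consider the channel
$$Y=X+S+N_r,\qquad Z=X+S+N_e, \tag{6}$$
with $N_r\sim\mathcal N(0,1)$, $N_e\sim\mathcal N(0,1+\Delta)$ and input power $P$. Unlike Costa's capacity, the secret-key capacity depends on the law of $S$.

**Theorem 4.** *In (6), let $S$ have any law of finite variance, and let $P,\Delta>0$. Then*
$$C-R^-\le\min\Big\{\tfrac12\ln2,\ \ \tfrac12\ln\Big(1+\frac1P\Big),\ \ \operatorname{arcsinh}\sqrt{\frac P{1+\Delta}}\Big\}. \tag{7}$$

The first term is half a bit. The other two are at most $1/(2P)$ and $\sqrt{P/(1+\Delta)}$. Together they give $C-R^-\le(2+2\Delta)^{-1/3}$, uniformly in the power and the interference law. Here $R^-$ is the full optimization (2), with no restriction to Gaussian auxiliary variables.

Theorem 4 cannot be derived from $R^+$, even for Gaussian interference.

**Proposition 1.** *If $S\sim\mathcal N(0,Q)$ in (6), then*
$$C\le(2+Q)\sqrt P,\qquad R^+\ge\frac12\ln\frac{(1+Q)(1+\Delta)}{1+Q+\Delta}.$$
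*In particular, $R^+-C$ is unbounded over $(P,Q,\Delta)$.*

## IV. Discrete Memoryless Case

This section proves Theorems 1 and 2, starting with two lemmas.

### A. Single-Letter Reduction

Fix a code. Let $\nu$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Unsubscripted letters denote symbols at time $\nu$.

**Lemma 1.** *Let $O^n$ be the output of any memoryless channel driven by $(X^n,S^n)$. Put $U_i=(K,Y^{i-1},O_{i+1}^n)$ and $U=(\nu,U_\nu)$. Then $U\to(X,S)\to(Y,Z,O)$ and*
$$I(K;Y^n)-I(K;O^n)\le n\Phi_O(U)+D(P_{O^n}\|P_O^{\otimes n}). \tag{8}$$
*This also holds for general alphabets if all $I(U_i;Y_i)$ and $I(U_i;O_i)$ are finite.*

*Proof.* The Markov chain follows from memorylessness. The chain rule gives
$$I(K;Y^n)\le\sum_i\big[I(U_i;Y_i)-I(O_{i+1}^n;Y_i|K,Y^{i-1})\big],$$
$$I(K;O^n)=\sum_i\big[I(U_i;O_i)-I(O_{i+1}^n;O_i)-I(Y^{i-1};O_i|K,O_{i+1}^n)\big].$$
The last terms on the two lines have equal sums by the Csiszár sum identity [16]. Also,
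$$\sum_iI(U_i;Y_i)\le nI(U;Y),\qquad \sum_iI(U_i;O_i)=nI(U;O)-nI(\nu;O).$$
Finally, $nI(\nu;O)+\sum_iI(O_{i+1}^n;O_i)$ equals the divergence in (8). ∎

### B. An Approximate Han Inequality

**Lemma 2.** *Let $(K,X^n,S^n)$ have any law on finite alphabets, and let $Z^n$ be the eavesdropper's output. Put $a_i=I(X_i;Z_i|S_i)$ and $b_i=I(X_i,S_i;Z_i)$. Suppose that $\sum a_i\le a$ and $\sum b_i\le b$, where $0<a\le b$. If the random set $B$ contains each index independently with probability $\theta\in(0,1]$, then*
$$\mathbb E\,H(Z_B,S_{B^c}|K)\ge\theta H(Z^n|K)+(1-\theta)H(S^n|K)-\theta a\Big(4+\ln\frac ba\Big). \tag{9}$$

*Proof.* We suppress the conditioning on $K$. Entropies are computed for fixed index sets, and $\mathbb E$ averages over the sets. We use two facts.

*Fact A.* Let $F$ and $G$ be collections of variables from $(S^n,Z_{D^c})$. Then $I(F;Z_D|G)\le\sum_{i\in D}b_i$. If $G$ contains $S_D$, then $I(F;Z_D|G)\le\sum_{i\in D}a_i$.

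Indeed, memorylessness gives $H(Z_D|F,G)\ge\sum_{i\in D}H(Z_i|X_i,S_i)$. On the other side, $H(Z_D|G)$ is at most $\sum_{i\in D}H(Z_i)$, and at most $\sum_{i\in D}H(Z_i|S_i)$ in the second case.

*Fact B* (Han, Shearer). Let $B\subseteq D$ contain each element of $D$ with probability $r$. For any variables $V_D$ and $G$,
$$\mathbb E\,H(V_B|G)\ge rH(V_D|G),\qquad \mathbb E\,H(V_B|V_{D\setminus B},G)\le rH(V_D|G).$$
The first inequality follows from the chain rule. The second is the first applied to $D\setminus B$.

*1) Reformulation.* Give the indices independent labels $\tau_i$, uniform on $(0,1]$. Write $S_{(p,q]}$ for the collection of $S_i$ with $p<\tau_i\le q$, and similarly for $Z$. For $0<u\le1-w$ define
$$\phi_w(u)=\frac1u\,\mathbb E\,H\big(S_{(w,w+u]}\,\big|\,Z_{(w,w+u]},\,S_{(w+u,1]}\big).$$
Indices with labels in $(0,w]$ are withheld altogether. Note that $\phi_0(1)=H(S^n|Z^n)$.

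We have
$$H(Z_B,S_{B^c})=H(S^n)+H(Z_B|S^n)-H(S_B|Z_B,S_{B^c}).$$
Fact B gives $\mathbb EH(Z_B|S^n)\ge\theta H(Z^n|S^n)$, and the last term has mean $\theta\phi_0(\theta)$. It therefore suffices to show
$$\phi_0(1)\ge\phi_0(\theta)-a\big(4+\ln(b/a)\big). \tag{10}$$

*2) Raising the density costs a logarithm.* Let $0<u<u'\le1-w$. Condition on the index sets with labels in $(w,w+u']$ and in $(w+u',1]$. Fact B with $r=u/u'$ gives
$$\phi_w(u')\ge\frac1u\,\mathbb E\,H\big(S_{(w,w+u]}\,\big|\,Z_{(w,w+u']},\,S_{(w+u,1]}\big).$$
The states belonging to $Z_{(w+u,w+u']}$ are in the conditioning. By Fact A, removing these outputs raises the mean entropy by at most $(u'-u)a$. Hence $\phi_w(u')\ge\phi_w(u)-a(u'/u-1)$. Applying this along finer and finer geometric progressions gives
$$\phi_w(u')\ge\phi_w(u)-a\ln(u'/u). \tag{11}$$

Put $v=a/(a+b)\le\frac12$. If $\theta\ge v$, then (11) gives $\phi_0(1)\ge\phi_0(\theta)-a\ln(1+b/a)$, which implies (10). From now on let $\theta<v$.

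*3) Withholding indices skips the densities below $v$.* We show that
$$\phi_v(v)\ge\phi_0(\theta)-2a. \tag{12}$$
Let $G_i=S_{(\tau_i,1]}$, and let
$$e(t)=\sum_i\mathbb E\,H\big(S_i\,\big|\,Z_i,S_{(t,1]\setminus\{i\}}\big),$$
which is nondecreasing in $t$. Apply the chain rule in order of decreasing label and drop all outputs but $Z_i$ from the conditioning. This gives
$$\phi_0(\theta)\le\frac1\theta\int_0^\theta e(t)\,dt\le\frac1v\int_0^ve(t)\,dt=\frac1v\,\mathbb E\sum_{i:\tau_i\le v}H(S_i|Z_i,G_i). \tag{13}$$

Put $Z^*=Z_{(v,2v]}$ and
$$h_i=H\big(S_i\,\big|\,Z_i,\,Z_{(v,2v]\setminus\{i\}},\,S_{(v,1]\setminus\{i\}}\big).$$
The quantity $h_i$ does not depend on $\tau_i$. When $\tau_i\le v$,
$$\begin{aligned}
H(S_i|Z_i,G_i)&\le H(S_i|Z_i,G_i,Z^*)+I(S_i,Z_i;Z^*|G_i)\\
&\le h_i+I(S_i;Z^*|G_i)+a_i ,
\end{aligned}$$
where Fact A bounds $I(Z_i;Z^*|S_i,G_i)$ by $a_i$. Over the indices with $\tau_i\le v$, the middle terms sum to $I(S_{(0,v]};Z^*|S_{(v,1]})$. By Fact A this has mean at most $va$. The sum of the terms $a_i$ also has mean at most $va$. So (13) yields
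$$\phi_0(\theta)\le\sum_i\mathbb Eh_i+2a .$$

On the other hand, the chain rule and further conditioning give
$$H\big(S_{(v,2v]}\,\big|\,Z_{(v,2v]},S_{(2v,1]}\big)\ge\sum_{i:\,v<\tau_i\le2v}h_i .$$
Thus $\phi_v(v)\ge\sum_i\mathbb Eh_i$, which proves (12). Since $(1-v)/v=b/a$, (11) and (12) give
$$\phi_v(1-v)\ge\phi_0(\theta)-a\big(2+\ln(b/a)\big). \tag{14}$$

*4) Restoring the withheld indices.* Let $L=\{i:\tau_i\le v\}$. Two applications of Fact A give
$$\begin{aligned}
H(S^n|Z^n)&\ge H(S^n|Z_{L^c})-\sum_{i\in L}b_i\\
&\ge H(S_{L^c}|Z_{L^c})+H(S_L|S_{L^c})-\sum_{i\notin L}a_i-\sum_{i\in L}b_i .
\end{aligned}$$
The first term has mean $(1-v)\phi_v(1-v)$. For the second, Fact B gives
$$\mathbb EH(S_L|S_{L^c})\ge\frac v\theta\,\mathbb EH\big(S_{(0,\theta]}\,\big|\,S_{(\theta,1]}\big)\ge v\phi_0(\theta).$$
The two sums have means at most $(1-v)a$ and $vb=(1-v)a$. With (14) we obtain
$$\phi_0(1)\ge\phi_0(\theta)-(1-v)\,a\big(4+\ln(b/a)\big),$$
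which implies (10). ∎

### C. Proof of Theorem 1

Fix a code satisfying (1), and fix $\theta\in(0,1]$. Define a memoryless channel whose output $T_i$ is $(1,Z_i)$ with probability $\theta$ and $(0,S_i)$ otherwise. Apply Lemma 1 with $O=T$. Since $D(P_{T^n}\|P_T^{\otimes n})=nH(T)-H(T^n)$, it gives a variable $U$ with
$$n\Phi_T(U)\ge I(K;Y^n)+H(T^n|K)-nH(T). \tag{15}$$

The flags contribute equally to the two entropies, so
$$H(T^n|K)-nH(T)=\mathbb EH(Z_B,S_{B^c}|K)-n\theta H(Z)-(1-\theta)H(S^n). \tag{16}$$
Because $S^n$ is i.i.d., the sequence $Z^n$ has law $P_Z^{\otimes n}$ under $P_{X^nS^n}P_{Z|S}^{\otimes n}$. Data processing therefore gives
$$nH(Z)-H(Z^n)\le D\big(P_{X^nS^nZ^n}\,\big\|\,P_{X^nS^n}P_{Z|S}^{\otimes n}\big)=nI(X;Z|S)\le nC_e. \tag{17}$$

Now use Lemma 2 with $a=nC_e$ and $b=n\bar C_e$. If $C_e=0$, fix any $b>n\bar C_e$ and let $a\downarrow0$ instead. Substituting (9), (16) and (17) into (15),
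$$n\Phi_T(U)\ge I(K;Y^n)-\theta I(K;Z^n)-(1-\theta)I(K;S^n)-n\theta\Gamma .$$
Since $\Phi_T=\theta\Phi_Z+(1-\theta)\Phi_S$, the inequalities (1) give
$$\theta\Phi_Z(U)+(1-\theta)\Phi_S(U)\ge\theta(R-\Gamma)-\varepsilon_n. \tag{18}$$

The variable $U$ depends on $\theta$, but the law of $(X,S)$ does not. Let $\mathcal P$ be the set of all pairs $(\Phi_Z(U),\Phi_S(U))$ attainable with this law. It is convex, by time sharing with a variable independent of $(X,S)$. It is compact, because $|\mathcal U|\le|\mathcal X||\mathcal S|+1$ suffices by the support lemma [16].

We claim that $\mathcal P$ meets the quadrant
$$\{(\alpha,\beta):\ \alpha\ge R-\Gamma-\varepsilon_n,\ \ \beta\ge-\varepsilon_n\}.$$
Otherwise strict separation gives $\theta\in[0,1]$ with
$$\max_{\mathcal P}\,[\theta\alpha+(1-\theta)\beta]<\theta(R-\Gamma)-\varepsilon_n .$$
By continuity we may take $\theta>0$, which contradicts (18).

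For each $n$ we thus have a law $p(u,x|s)$ on fixed finite alphabets whose pair lies in the quadrant. Any limit point has $\Phi_S(U)\ge0$ and $\Phi_Z(U)\ge R-\Gamma$. Hence $R\le R^-+\Gamma$. ∎

### D. Proof of Theorem 2

*1) Construction.* Take any discrete memoryless channel $X\to O$ of capacity $c$. Fix $c'\in(0,c)$. Let $k\ge m$ be large integers and put $q=c'/\ln m$.

At each time draw, independently, a flag $F\sim\mathrm{Bernoulli}(q)$, an index $V$ uniform on $\{1,\dots,m\}$, and a list $M=(M_1,\dots,M_m)$ uniform on $\{1,\dots,k\}^m$. If $F=1$, put
$$S=(V,M_V),\qquad S_r=M,\qquad S_e=V .$$
If $F=0$, all three equal a blank symbol. The outputs are $Y=(O,S_r)$ and $Z=(O,S_e)$. Then $C_e=c$, and for large $m$,
$$\bar C_e\le c+H(F)+q\ln m\le2c .$$

*2) Secret-key generation.* All terminals know the times at which $F=1$. For $q'<q$, there are at least $\lfloor nq'\rfloor$ such times with probability tending to one. The sender transmits the indices $V$ at the first $\lfloor nq'\rfloor$ of them, using a channel code of rate at most $q'\ln m<c$. The key consists of the corresponding entries $M_V$. If there are too few such times, the sender draws a uniform key and sends a fixed codeword.

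The receiver decodes the indices and reads the key from its lists. The key is uniform and independent of $Z^n$. Hence
$$C\ge q\ln k. \tag{19}$$

*3) Evaluation of $R^-$.* Take any $(U,X)$ and put $\tilde U=(U,O)$. Both outputs determine $(O,F)$. With all quantities on the right conditioned on $F=1$,
$$\Phi_Z(U)=q\big[I(U;M|O)-I(U;V|O)\big]\le q\big[I(\tilde U;M)-I(\tilde U;V)+I(X;O)\big]. \tag{20}$$

Fix $\tilde U=u$. Let $\pi(v,\mu)$ be the conditional law of $(V,M_V)$, with marginal $\pi(v)$. Given $u$ and $S$, the other entries of $M$ are still independent and uniform. The likelihood ratio of $P_{M|u}$ to $P_M$ is therefore $k\sum_{v'}\pi(v',M_{v'})$.

Given $S=(v,\mu)$, this ratio has mean at most $k\pi(v)+1$. Jensen's inequality gives
$$D(P_{M|u}\|P_M)\le\sum_v\pi(v)\ln\big(k\pi(v)+1\big)\le\ln k-H(V|\tilde U=u)+\frac mk .$$
Averaging over $u$ gives $I(\tilde U;M)-I(\tilde U;V)\le\ln k-\ln m+1$. By (19) and (20),
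$$C-R^-\ge c'-q\Big(1+\sup I(X;O|F=1)\Big). \tag{21}$$
The supremum is at most $c$. Take $c'$ close to $c$ and let $m\to\infty$, so that $q\to0$. ∎

## V. Gaussian Case

We first compare two noisy views of nearby signals, and then prove the remaining results.

### A. A Comparison Lemma

**Lemma 3.** *Let $A,G,V_1,V_2$ be jointly distributed, with $V_1,V_2\in\mathbb R^n$ and $E\|V_1-V_2\|^2\le nd$. Let $O_j=V_j+N_j$, where $N_j\sim\mathcal N(0,\sigma_j^2I)$ is independent of $(A,G,V_1,V_2)$. For $0\le r<1$,*
$$I(A;O_1,G)\le I(A;O_2,G)+\frac n2\ln\frac{d+\sigma_1^2+\sigma_2^2-2r\sigma_1\sigma_2}{\sigma_1^2(1-r^2)}. \tag{22}$$

*Proof.* Neither mutual information depends on the joint law of the two noises. Take them jointly Gaussian, with correlation $r$ in each coordinate. Then
$$I(A;O_1|O_2,G)\le I(A,G,V_1,V_2,N_2;\,O_1-O_2)=h(O_1-O_2)-h(N_1|N_2).$$
Bound $h(O_1-O_2)$ by the entropy of a white Gaussian vector with the same power. ∎

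Suppose that the two variances are $\sigma^2$ and $\sigma^2+d$, with $d>0$. Define $t$ by $\sinh t=\sqrt d/\sigma$, and take $r=e^{-t}$. The numerator in (22) is then $2\sigma^2\cosh t\sinh t$, and $1-r^2=2e^{-t}\sinh t$. The last term of (22) becomes
$$\tfrac n2(t-\ln\cosh t)\ \text{ if }\sigma_1^2=\sigma^2+d,\qquad \tfrac n2(t+\ln\cosh t)\ \text{ if }\sigma_1^2=\sigma^2. \tag{23}$$

### B. Proof of Theorem 3

Let $\sinh t=\sqrt P/\sigma$. Introduce a fictitious eavesdropper whose output is generated from the state alone:
$$J=\big(f(S)+N',\,S_e\big),\qquad N'\sim\mathcal N(0,\sigma^2+P).$$
By (1) and the first case of (23),
$$I(K;Y^n)-I(K;J^n)\ge n\rho_n,\qquad \rho_n=R-\varepsilon_n-\tfrac12(t-\ln\cosh t).$$

Apply Lemma 1 with $O=J$ and with $O=(S,J)$. Call the resulting variables $U$ and $U'$, so that $U$ is a function of $U'$. The finiteness hypothesis follows from (A1), because
$$I(U_i';S_i)\le H(K)+\sum_{j<i}I(X_j;Y_j|S_j),\qquad I(U_i';Y_i)\le I(U_i';S_i)+I(X_i;Y_i|S_i),$$
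and $\sum_jI(X_j;Y_j|S_j)\le nI(X;Y|S)$. Both sequences $O^n$ are i.i.d., so the divergence in (8) vanishes. Moreover $J$ adds no information to $S$. Hence
$$\Phi_J(U)\ge\rho_n,\qquad \Phi_S(U')\ge-\varepsilon_n .$$

One of the two variables satisfies both inequalities:

- If $I(U';Y|U)\ge I(U';S|U)$, then also $I(U';Y|U)\ge I(U';J|U)$, so $\Phi_J(U')\ge\Phi_J(U)$.
- Otherwise $\Phi_S(U)\ge\Phi_S(U')$.

Time-share that variable with the pair from (A2), giving the latter probability $\gamma_n=\varepsilon_n/(\varepsilon_n+\Phi_S(U_0))$. Include the switch in the auxiliary variable. The switch is independent of $(S,J)$, and $\Phi_J(U_0)\ge\Phi_S(U_0)>0$. The result is an admissible $U^*$ with
$$\Phi_S(U^*)\ge0,\qquad \Phi_J(U^*)\ge(1-\gamma_n)\rho_n .$$
The second case of (23), with $n=1$, now gives
$$R^-\ge\Phi_Z(U^*)\ge(1-\gamma_n)\rho_n-\tfrac12(t+\ln\cosh t).$$
Letting $n\to\infty$ yields $R\le R^-+t$. Since $t\le\ln(2\cosh t)=C_e+\ln2$, this proves (5).

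For the last assertion, use the construction of Section IV-D with $O=X+N_e$ and $c=C_e$. It satisfies (A1) and (A2). Since $E[X^2|F=1]\le P/q$, the supremum in (21) is at most $\frac12\ln\big(1+P/(q\sigma^2)\big)$. Its product with $q$ still tends to zero. ∎

### C. Proof of Theorem 4

Let $X'\sim\mathcal N(0,P)$ be independent of $S$, and let $U=X'+\alpha S$. For any interference law of finite variance,
$$\Phi_S(U)=h(U|S)-h(U|Y)\ge h(X')-h(U-\alpha Y)=\frac12\ln\frac{P}{(1-\alpha)^2P+\alpha^2}. \tag{24}$$
The choice $\alpha=P/(1+P)$ verifies (A2), and (A1) is clear. Theorem 3 therefore gives the third bound in (7).

Only the marginal channels matter, so take $Z=Y+N$ with an independent $N\sim\mathcal N(0,\Delta)$. For an input $X$, which may depend on $S$, put
$$\Lambda(X)=I(N;\,X+S+N_r+N).$$
Every admissible $(U,X)$ satisfies
$$\Phi_Z(U)=I(U;N|Z)=I(N;U,Z)-\Lambda(X). \tag{25}$$
The same identity holds for a block code. There $I(N^n;K,Z^n)\le\frac n2\ln(1+\Delta)$ and $I(N^n;Z^n)\ge n\Lambda(X_\nu)$. We recover the upper bound of [5] in the form
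$$C\le\tfrac12\ln(1+\Delta)-\inf_{EX^2\le P}\Lambda(X). \tag{26}$$

*1) The case $P\ge1$.* Given $X$ with $EX^2\le P$, use the input
$$X'=\sqrt{1-1/P}\,X+\xi,$$
where $\xi\sim\mathcal N(0,1)$ is independent, and take $U=X'+S$. Then $EX'^2\le P$ and
$$h(U|S)\ge h(\xi)=h(N_r)\ge h(U|Y).$$
So $U$ is feasible in (2), and (25) gives $R^-\ge\frac12\ln(1+\Delta)-\Lambda(X')$.

Apply Lemma 3 with $A=N$ and the noises $\xi+N_r$ and $N_r$. Here $\sigma_1^2=2$, $\sigma_2^2=1$ and $d=P(1-\sqrt{1-1/P})^2\le1/P$. Taking $r=1/\sqrt2$ gives
$$\Lambda(X')\le\Lambda(X)+\tfrac12\ln(1+1/P).$$
With (26), this proves the first two bounds in (7).

*2) The case $P<1$.* It suffices to prove the first bound, since it is now smaller than the second. If $8P\le1+\Delta$, it follows from the third bound, because $\operatorname{arcsinh}(1/\sqrt8)=\frac12\ln2$. So assume $8P>1+\Delta$.

Take $X'$ and $U$ as in (24), with $\alpha=2P/(1+P)$. The right side of (24) is then zero, so $U$ is feasible. We have
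$$Z-U/\alpha=N+N_r-(1/\alpha-1)X'.$$
The part added to $N$ is Gaussian with variance $1/\eta$, where $\eta=4P/(1+P)^2$. By (25),
$$R^-\ge\tfrac12\ln(1+\eta\Delta)-\Lambda(X').$$
Apply the first case of (23) with $A=N$, $\sigma=1$ and $d=P$. Since $e^t/\cosh t=1+\tanh t$, every admissible $X$ satisfies
$$\Lambda(X')\le\Lambda(X)+\tfrac12\ln\Big(1+\sqrt{\tfrac P{1+P}}\Big).$$

By (26), it remains to check that
$$1+\sqrt{\frac P{1+P}}\le\frac{2(1+\eta\Delta)}{1+\Delta}. \tag{27}$$
Our assumption gives $\frac\Delta{1+\Delta}<1-\frac1{8P}\le2P$. Since $1-\eta=\big(\frac{1-P}{1+P}\big)^2$, the right side of (27) is at least $2-\frac{4P(1-P)^2}{(1+P)^2}$. By $\sqrt y\le y+\frac14$, the left side is at most $2-\frac{3-P}{4(1+P)}$. Thus (27) follows from
$$4P(1-P)^2\le\tfrac{16}{27}<\tfrac34\le\tfrac14(3-P)(1+P),\qquad 0\le P\le1 .\qquad∎$$

### D. Proof of Proposition 1

The bound on $R^+$ is $I(S;Y)-I(S;Z)$ evaluated at $X=0$.

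For the bound on $C$, let $U$ be feasible in (2), and let $J=S+N'$ with an independent $N'\sim\mathcal N(0,1+P)$. The second case of (23) gives $I(U;Y)\le I(U;J)+\sqrt P$. With $\kappa=Q/(1+P+Q)$, the conditional entropy power inequality [16] gives
$$I(U;J)\le-\tfrac12\ln\big(1-\kappa+\kappa e^{-2I(U;S)}\big)\le\kappa I(U;S)\le\frac Q{1+Q}I(U;Y).$$
Hence $I(U;Y)\le(1+Q)\sqrt P$, and the same bound holds for $R^-$. By (7), $C\le R^-+\sqrt P$. ∎

### E. Achievability for General Alphabets

The proof of $C\ge R^-$ in [5] is written for finite alphabets. For completeness we give the standard extension to (3). It uses the soft-covering lemma [17]: if a uniformly chosen word from a random codebook of rate above $I(U;O)$ is sent through $p(o|u)$, then the output law approaches $P_O^{\otimes n}$ in expected total variation.

Let $U$ be feasible with $\Phi_Z(U)>0$. Mix in the pair from (A2) and the zero input, each with small probability. This makes $\Phi_S(U)>0$ and $EX^2<P$, and changes $\Phi_Z(U)$ arbitrarily little.

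Draw a codebook from $p_U$ at a rate just below $I(U;Y)$. Split it into equal bins, each of rate just above $I(U;Z)$. In an ideal experiment, pick a codeword uniformly, generate $(S^n,X^n)$ from it through $p(s,x|u)$, and let $K$ be its bin. With probability tending to one, the receiver decodes the codeword and $\|X^n\|^2\le nP$. By soft covering, $S^n$ is nearly i.i.d. and $Z^n$ is nearly independent of $K$.

The actual sender uses the conditional law of $(K,X^n)$ given $S^n$ from this experiment, and sends zero if the power limit would be exceeded. The actual and ideal laws are close in total variation. Since $\ln|\mathcal K|=O(n)$, the conditions of Section II-B hold for some sequence of codebooks.

## VI. Conclusions

For finite alphabets, no scheme improves on the rate of [5] by more than $C_e\big(5+\ln(\bar C_e/C_e)\big)$, and gains arbitrarily close to $C_e$ do occur. For a Gaussian eavesdropper, under (A1) and (A2), the worst-case gain is within one bit of $C_e$. On the degraded dirty paper channel with Gaussian noise, the gain is at most half a bit for every interference law of finite variance and every power.

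Three questions remain open. The first is whether the logarithm in Theorem 1 is necessary; it enters only through Lemma 2. The second is the order of the worst-case gap for a weak Gaussian eavesdropper, which Theorem 3 places between $P/\sigma^2$ and $\sqrt P/\sigma$. The third is whether $R^-$ is exactly the capacity of (6) for every interference law.
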